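\documentclass[10pt,conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathrm{P_b}}
\def\Ex{\mathbb{E}}
\def\Sn{\mathbb{S}_n}
\def\Qn{\mathbb{Q}_n}
\def\eBP{\epsilon_\text{BP}}

\title{Limit of Expurgation for Irregular LDPC Codes with $\lambda'(0)\rho'(1)>1$ on the Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Irregular low-density parity-check (LDPC) code ensembles with bounded degrees, no degree-one nodes and $\mu:=\lambda'(0)\rho'(1)>1$ are studied on the binary erasure channel, at erasure probabilities $\epsilon$ below the belief propagation threshold.
Mori, Tanaka, Kasai and Sakaniwa calculated the $1/n$ term of the bit error probability at blocklength $n$, and observed that it decreases when short cycles are expurgated.
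This paper determines how far expurgation can go.
An expurgation may fix any $o(n)$ bits and discard all but a fraction $n^{-o(n)}$ of the codes, provided that the limiting distribution of neighborhood graphs is unchanged.
With $\tau\ln n$ iterations, the optimal exponent of polynomial decay of the bit error probability is shown to be
$\min\{2\tau\ln\frac1{\epsilon\mu},\ \ln\frac1\epsilon/\ln\mu\}$.
The exact tradeoff between the exponent and the amount of expurgation is also derived.
Expurgation of single-cycle codewords is optimal when the optimal exponent is at most two and, if degree-three variable nodes are present, only then.
An algebraic example shows that the restriction on the discarded fraction cannot be dropped.
\end{abstract}

\section{Introduction}
This paper deals with irregular low-density parity-check (LDPC) codes which are used on the binary erasure channel (BEC) and decoded by belief propagation (BP).
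Write $\Pb(n,\epsilon,t)$ for the average fraction of bits left erased by $t$ iterations, when the blocklength is $n$ and the erasure probability is $\epsilon$.
Density evolution~\cite{RU01} gives its limit $\Pb(\infty,\epsilon,t)$ for fixed $t$, and this limit tends to zero with $t$ below the threshold $\eBP$.
What remains at finite length is governed by
\begin{equation*}
\mu:=\lambda'(0)\rho'(1)\text{.}
\end{equation*}
A cycle whose variable nodes all have degree two is a codeword, and these codewords cause an error floor asymptotic to $\epsilon\mu/(2n(1-\epsilon\mu))$~\cite{DRU}.

For fixed $t$, Mori, Tanaka, Kasai and Sakaniwa~\cite{MTKS,MTKSj} obtained the coefficient $\alpha$ in
\begin{equation*}
\Pb(n,\epsilon,t)=\Pb(\infty,\epsilon,t)+\alpha/n+o(1/n)\text{.}
\end{equation*}
In~\cite{MTKS} they also treated ensembles in which one bit of each single-cycle codeword of size at most $s$ is fixed to zero, and found numerically that $\alpha$ decreases with $s$.
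There, as in the error floor analysis of~\cite{AMU}, $s$ does not depend on $n$, so that the floor stays of order $1/n$.
One may ask how much more is gained by letting $s$ grow, by fixing bits according to another rule, or by keeping only exceptionally good codes.

If $\mu<1$, a positive fraction of the codes has no stopping set of sublinear size~\cite{OVZ}, and the floor can be removed.
We answer the question for $\mu>1$ and $\epsilon<\eBP$, which covers the degree distributions evaluated in~\cite{MTKS}.
Within the class of expurgations defined below, the exponent of the floor can be raised from $1$ to any value less than
\begin{equation*}
\kappa:=\frac{\ln(1/\epsilon)}{\ln\mu}\text{,}
\end{equation*}
and cannot be raised above $\kappa$.
We also find the amount of expurgation and the number of iterations that each exponent requires.

It is known that many degree-two nodes force a small minimum distance~\cite{DRU,OTA}.
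However, volume arguments such as the Moore bound~\cite{AHL} find cycles only at length about $2\log_\mu n$, twice the length needed here.
The missing factor is obtained by counting graphs with the method of Kleitman and Winston~\cite{KW}, which was applied to forbidden cycles of fixed lengths in~\cite{KKS}.
In the opposite direction, Linial and Simkin~\cite{LS} showed that $d$-regular graphs of girth at least $c\log_{d-1}n$ are plentiful for $c<1$.
The graphs to be counted here are irregular, and any $o(n)$ of their edges may have been deleted, so that their growth has to be recovered from local statistics.

Section~\ref{sec:outline} defines the expurgated ensembles and states the results.
Sections~\ref{sec:paths} and~\ref{sec:cycles} derive the lower bounds due to paths and to cycles.
Section~\ref{sec:upper} gives a matching expurgation.
Section~\ref{sec:ex} contains numerical values and the algebraic example, and Section~\ref{sec:concl} lists open problems.

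\section{Outline of calculation of the optimal exponent}\label{sec:outline}
The polynomials $\lambda(x)=\sum_i\lambda_ix^{i-1}$ and $\rho(x)=\sum_j\rho_jx^{j-1}$ are fixed and have rational coefficients.
Throughout, all degrees are at least two, $\mu>1$ and $0<\epsilon<\eBP$.
The stability condition gives $\epsilon\mu<1$, and hence $\kappa>1$.
There are $m=\Theta(n)$ check nodes, of degree at most $r$, and $E=\Theta(n)$ edges.
The standard ensemble $\Sn$ is the uniform distribution on the $E!$ matchings of sockets.

An \textit{expurgated ensemble} is a random pair $(G,Z)$, given for infinitely many $n$.
Here $G$ is a Tanner graph with some distribution $\Qn$ on the same matchings, and $Z$ is a set of bits which are fixed to zero and known to the decoder.
We require the following.
\begin{enumerate}
\item[(E1)] $\Ex|Z|=o(n)$.
\item[(E2)] For each fixed depth, the neighborhood graph of a uniformly chosen variable node, up to isomorphism, has the same limiting distribution under $\Qn$ as under $\Sn$.
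\item[(E3)] The divergence $D_n:=D(\Qn\|\Sn)$ is $o(n\ln n)$.
\end{enumerate}
Conditions (E1) and (E2) preserve density evolution.
If one keeps a fraction $p$ of the codes, then $D_n=\ln(1/p)$, so that (E3) allows $p=n^{-o(n)}$.
For every set $\mathcal{B}$ of Tanner graphs, the data processing inequality gives
\begin{equation}
\Qn(\mathcal{B})\ln\frac1{\Sn(\mathcal{B})}\le D_n+\ln2\text{.}\label{eq:div}
\end{equation}
Since neighborhood statistics concentrate exponentially under $\Sn$~\cite{RU01}, (E2) is automatic if $D_n=o(n)$.

We say that the ensemble has \textit{order} $b\in[0,1]$ if
\begin{equation*}
D_n+\Ex|Z|\le n^{b+o(1)}\text{.}
\end{equation*}
The ensembles of~\cite{MTKS} with fixed $s$ have order $0$, and every expurgated ensemble has order $1$.

\begin{theorem}\label{thm:main}
Let $\mu>1$, $0<\epsilon<\eBP$, $b\in[0,1]$ and $t_n/\ln n\to\tau\in[0,\infty]$. Put
\begin{equation*}
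e^*:=\min\left\{2\tau\ln\frac1{\epsilon\mu},\ 1+b(\kappa-1)\right\}\text{.}
\end{equation*}
\begin{enumerate}
\item[(a)] Every expurgated ensemble of order $b$ satisfies $\Pb(n,\epsilon,t_n)\ge n^{-e^*-o(1)}$.
\item[(b)] For every $\eta>0$, some expurgated ensemble of order $b$ with $D_n=0$ satisfies $\Pb(n,\epsilon,t_n)\le n^{-e^*+\eta}$ for all large $n$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:rule}
Under the same assumptions, for every $\eta>0$, the rule of~\cite{MTKS} with a suitable size $s=s(n)$ has order $b$ and satisfies
$\Pb(n,\epsilon,t_n)\le n^{-\min\{e^*,2\}+\eta}$ for all large $n$.
If $\lambda_3>0$, this rule has $\Pb(n,\epsilon,t)=\Omega(n^{-2})$ uniformly in $s$ and $t$.
\end{theorem}

We use the standard description of BP on the BEC as parallel peeling~\cite{MCT}.
Let $S_0$ be the set of erased bits outside $Z$, and let $S_t$ be the set left after $t$ iterations.
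Then $S_{t+1}$ is obtained from $S_t$ by removing each bit that has an edge to a check node with no other edge to $S_t$.
Induction on $t$ gives the following lemma.

\begin{lemma}\label{lem:walk}
Every bit of $S_t$ is the middle of a nonbacktracking walk through $2t+1$ variable nodes of $S_0$, repetitions being allowed.
Conversely, if all variable nodes of such a walk have degree two, then its middle bit is in $S_t$.
\end{lemma}

The lower bounds concern the multigraph $H$ whose vertices are the check nodes and whose edges are the degree-two variable nodes outside $Z$.
We write $\bar H$ for the same graph with $Z$ ignored.
By (E1) and (E2), the limiting neighborhood of a uniformly chosen edge of $H$ consists of two independent Galton--Watson trees.
Their offspring generating function is $\rho(1-\lambda_2+\lambda_2x)$, with mean $\mu$.
The limiting neighborhood of a uniformly chosen vertex consists of at most $r$ such trees, each joined to the root by an edge.

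\section{Lower bound due to long paths}\label{sec:paths}
Condition (E2) controls only bounded distances, whereas distances of order $\ln n$ are needed.
We first extract a subgraph whose growth is controlled at all distances.

A \textit{$j$-walk} is a directed nonbacktracking walk with $j$ edges.
Let $\nu\in(1,\mu)$ and let $K$ be a positive integer.
A \textit{frame} is a multigraph $H_0$ on the check nodes together with a set $U$ of vertices such that
\begin{enumerate}
\item[(F1)] for $0\le j\le K$, the number of $j$-walks of $H_0$ from any vertex is at most $K^2\nu^j$;
\item[(F2)] the number of $K$-walks of $H_0$ from any $u\in U$ that end in $U$ is at least $\nu^K/K$.
\end{enumerate}
A \textit{chord} of the frame is an edge outside $H_0$ with both ends in $U$.

\begin{lemma}\label{lem:frame}
Assume (E1) and (E2).
For every $\nu\in(1,\mu)$ and every sufficiently large $K$, there is $c>0$ such that, for all large $n$, with probability at least $c$ the graph $H$ contains a frame and at least $cm$ chords of it.
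\end{lemma}
\begin{proof}
Keep each edge of $H$ independently with probability $\nu/\mu$, and call the result $H_1$.
Its limiting trees have bounded offspring with mean $\nu>1$.
Hence their generation sizes, divided by their means, are bounded in $L^4$.
Below, $n\to\infty$ with $K$ fixed, and implied constants do not depend on $K$.

Let $N_j(x)$ be the number of $j$-walks of $H_1$ from $x$.
For uniformly chosen $x$ and $j\le K$, we have $\Ex N_j(x)^4=O(\nu^{4j})$.
Call $x$ \textit{bad} if $N_j(x)>K^2\nu^j$ for some $j\le K$.
This has probability $O(K^{-7})$.
The number of $K$-walks through $x$ is at most $\sum_{i=0}^KN_i(x)N_{K-i}(x)$.
By H\"older's inequality, the expected number of $K$-walks that meet a bad vertex is $O(m\nu^KK^{-5/2})$.
Deleting all edges at bad vertices gives a graph $H_0$ satisfying (F1).

Start with the set of all vertices.
Repeatedly remove from it a vertex from which the number of $K$-walks of $H_0$ ending in the current set is less than $\nu^K/K$.
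The final set $U$ satisfies (F2).
A $K$-walk of $H_0$ with an end outside $U$ is counted, in one of its two directions, when the first of its ends is removed.
There are therefore at most $2m\nu^K/K$ such walks.
Altogether, the expected number of $K$-walks of $H_1$ that start outside $U$ is $O(m\nu^K/K)$.

Call $x$ \textit{heavy} if $N_K(x)\ge\nu^K/2$.
The last bound shows that the expected number of heavy vertices outside $U$ is $O(m/K)$.
By the Paley--Zygmund inequality, generation $K$ of the limiting tree has size at least $\nu^K/2$ with probability at least some $c_1>0$ independent of $K$.
Thus the expected number of edges of $H\setminus H_1$ with two heavy ends is at least $(c_1^2(1-\nu/\mu)-o(1))\lambda_2E/2$.
All but an expected $O(rm/K)$ of them are chords.
For large $K$, the number of chords therefore has mean $\Omega(n)$.
Since it is at most $n$, the lemma follows.
\end{proof}

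A frame defines a Markov chain on $U$, which moves along a uniformly chosen $K$-walk ending in $U$.
By (F2), its transition matrix $\Pi$ satisfies, entrywise,
\begin{equation}
\Pi\le K\nu^{-K}M\text{,}\label{eq:dom}
\end{equation}
where the symmetric matrix $M$ counts the $K$-walks between two vertices of $H_0$.
Put
\begin{equation*}
\nu_K:=\nu\left((K+1)K^3\right)^{-2/K}\text{,}
\end{equation*}
so that $\nu_K\to\nu$ as $K\to\infty$.
The next proof follows Haagerup's argument for free groups~\cite{Haa}.

\begin{lemma}\label{lem:norm}
On any finite or infinite tree satisfying (F1), the $\ell^2$ operator norm of $K\nu^{-K}M$ is at most $\nu_K^{-K/2}$.
\end{lemma}
\begin{proof}
Root the tree and write $M=\sum_{i=0}^KM_i$, where $M_i$ contains the pairs $(x,y)$ whose nearest common ancestor is at distance $i$ from $x$.
The row sums of $M_i$ are at most $K^2\nu^{K-i}$ and its column sums are at most $K^2\nu^i$.
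The Schur test gives $\|M_i\|\le K^2\nu^{K/2}$.
\end{proof}

We can now bound the error probability for all $t$ at once. Condition (E3) is not needed for this.

\begin{lemma}\label{lem:paths}
Assume (E1) and (E2).
For every $\theta\in(0,\epsilon\mu)$ there is $c>0$ such that $\Pb(n,\epsilon,t)\ge c\,\theta^{2t}$ for all large $n$ and all $t\ge0$.
\end{lemma}
\begin{proof}
Choose $\epsilon_1\in(0,\epsilon)$, $\nu$ and $K$ such that Lemma~\ref{lem:frame} applies, $K^2\nu^K\le\mu^K$, $\nu_K>1$ and $\mu\epsilon_1^a>\theta$, where $a:=\ln\mu/\ln\nu_K$.
Fix a frame in $H$ and a vertex $u\in U$.
Let $T$ be the universal covering tree of $H_0$ rooted at $u$, and let $N_j$ be the size of its $j$-th level.
Cutting walks into pieces of length $K$ shows that, for every $j$, the number of $j$-walks from any vertex is at most $K^2\mu^j$.

The frame and its chain lift to $T$.
By \eqref{eq:dom} and Lemma~\ref{lem:norm}, the distribution of the lifted chain after $k$ steps has $\ell^2$ norm at most $\nu_K^{-kK/2}$.
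It is supported within distance $kK$ of the root, so that $\sum_{j\le kK}N_j\ge\nu_K^{kK}$.
Take the least $k$ with $\nu_K^{kK}\ge(1+K^2/(\mu-1))\mu^t$.
Then $kK\le at+O(1)$, while $\sum_{j<t}N_j\le K^2\mu^t/(\mu-1)$.
Hence some $j\in[t,kK]$ has $N_j\ge\mu^t/(kK+1)$.

Erase the edges of $T$ independently with probability $\epsilon_1$.
Let $X$ be the number of vertices of level $j$ joined to the root by erased edges.
Then $\Ex X=N_j\epsilon_1^j$.
Classifying pairs by their nearest common ancestor gives $\Ex X^2\le\Ex X\sum_{i\ge0}K^2(\epsilon_1\mu)^i$.
The probability $\pi$ that the erased component of the root reaches level $t$ therefore satisfies
\begin{equation*}
\pi\ge\frac{(\Ex X)^2}{\Ex X^2}=\Omega\left(\frac{(\mu\epsilon_1^a)^t}{t+1}\right)=\Omega(\theta^t)\text{.}
\end{equation*}

Now erase the edges of $H_0$ itself with probability $\epsilon_1$.
An induced subtree of $H_0$ containing $u$ is the erased component of $u$ with the same probability as its lift is the erased component of the root in $T$.
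So, with probability at least $\pi$, the component of $u$ is not an induced tree of height less than $t$.
In that case it has height at least $t$, or it contains a cycle, or one more erasure creates a cycle in it.
When $\epsilon_1$ is raised to $\epsilon$, that erasure occurs with conditional probability at least $\epsilon-\epsilon_1$.
A walk can wind around a cycle indefinitely.
Hence, on the BEC($\epsilon$), an erased $t$-walk of $H_0$ starts at $u$ with probability $\Omega(\theta^t)$.

Let $uv$ be a chord.
The events just considered for $u$ and for $v$ are increasing, and independent of the erasure of the chord.
By Harris's inequality and Lemma~\ref{lem:walk}, the chord is in $S_t$ with probability $\Omega(\theta^{2t})$.
Lemma~\ref{lem:frame} completes the proof.
\end{proof}

\section{Lower bound due to cycles}\label{sec:cycles}
The main step is to show that a frame with linearly many chords very rarely has girth above $\log_\mu n$ by a constant factor.

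\begin{lemma}\label{lem:count}
Let $b'>1$, $c>0$, $\nu_K^{b'}>\mu$ and $g:=b'\log_\mu n$.
Let $\mathcal{B}$ be the set of Tanner graphs for which $\bar H$ contains a frame $(H_0,U)$ and a set $F$ of $f:=\lceil cm\rceil$ chords such that $H_0\cup F$ has girth greater than $g$.
Then $\Sn(\mathcal{B})\le e^{-\Omega(n\ln n)}$.
\end{lemma}
\begin{proof}
Put $k:=\lfloor(g-2)/(4K)\rfloor$.
There is $\delta\in(0,1)$ with $\nu_K^{4kK}\ge m^{1+3\delta}$ for large $n$.
Fix a frame of girth greater than $g$, regarded as a simple graph on the $m$ check nodes.
We count the possible sets $F$, orienting each chord arbitrarily.

Say that distinct pairs $(u,v),(u',v')\in U^2$ \textit{conflict} if the distances in $H_0$ from $u$ to $u'$ and from $v$ to $v'$ are both at most $2kK$.
Two conflicting chords give a closed walk of length at most $4kK+2\le g$ which uses each of them once, and hence a cycle of length at most $g$.
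Thus $F$ contains no conflict.

Let $\Gamma:=\Pi^k(\Pi^k)^{\mathsf T}$.
Its entries vanish beyond distance $2kK$.
Every ball of radius $2kK$ in $H_0$ induces a tree, so that \eqref{eq:dom} and Lemma~\ref{lem:norm} give
\begin{equation*}
\sum_{u'}\Gamma(u,u')^2\le\nu_K^{-2kK}\qquad\text{for all }u\in U\text{.}
\end{equation*}
Let $C\subset U^2$, and suppose that each element of $C$ conflicts with at most $\Delta$ others in $C$.
Two applications of the Cauchy--Schwarz inequality yield
\begin{align*}
\frac{|C|^2}{m^2}&\le\sum_{x,y}\biggl(\sum_{(u,v)\in C}\Pi^k(u,x)\Pi^k(v,y)\biggr)^2\\
&=\sum_{(u,v)\in C}\ \sum_{(u',v')\in C}\Gamma(u,u')\Gamma(v,v')\\
&\le|C|\sqrt{\Delta+1}\,\nu_K^{-2kK}\text{.}
\end{align*}
Consequently,
\begin{equation}
|C|\ge m^{2-\delta}\quad\text{implies}\quad\Delta+1\ge m^{1+\delta}\text{.}\label{eq:super}
\end{equation}

We now run the procedure of~\cite{KW}.
Start with $C=U^2$ and $I=\emptyset$.
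While $|C|\ge m^{2-\delta}$, take the element of $C$ with the most conflicts in $C$, breaking ties by a fixed order, and remove it from $C$.
If it belongs to $F$, add it to $I$ and also remove all elements that conflict with it.
By \eqref{eq:super}, $|I|\le m^{1-\delta}$.
The final set $C$ is determined by $I$ and contains $F\setminus I$.
Since $1/j!\le e^mm^{-j}$, the number of possible sets $F$ is at most
\begin{equation*}
\sum_{i\le m^{1-\delta}}m^{2i}\,\frac{m^{(2-\delta)(f-i)}}{(f-i)!}\le e^{O(m)}m^{(1-\delta)f}\text{.}
\end{equation*}

There are at most $2^m$ sets $U$, and at most $m^{2j}/j!\le e^mm^j$ graphs $H_0$ with $j$ edges.
To place a given simple graph with $l\le n$ edges in $\bar H$, one chooses for each edge a variable node, its orientation and two check sockets.
The probability that it is contained in $\bar H$ is therefore at most
\begin{equation*}
(2nr^2)^l\,\frac{(E-2l)!}{E!}\le(2nr^2)^l\left(\frac eE\right)^{2l}\le e^{O(m)}m^{-l}\text{.}
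\end{equation*}
Taking $l=j+f$ and summing over $j$ gives $\Sn(\mathcal{B})\le e^{O(m)}m^{-\delta f}$.
\end{proof}

For orders $b<1$ we use McDiarmid's inequality for random permutations~\cite{McD} in the following form.
Suppose that a function $Y\ge0$ of a uniform permutation changes by at most $2$ under a transposition.
Suppose also that, whenever $Y=y$, some set of at most $2\ell y$ entries certifies $Y\ge y$.
Then a median $y_0$ of $Y$ satisfies
\begin{equation}
\Pr(|Y-y_0|\ge x)\le4\exp\left(-\frac{c_0x^2}{\ell(y_0+x)}\right)\label{eq:mcd}
\end{equation}
for all $x>0$, where $c_0>0$ is an absolute constant.

\begin{lemma}\label{lem:cycles}
Consider an expurgated ensemble of order $b$, and let $b'>b$.
The expected number of edges of $H$ that lie on cycles of $H$ of length at most $b'\log_\mu n$ is $\Omega(n^b)$.
\end{lemma}
\begin{proof}
First let $b=1$.
If the claim fails, the expectation is $o(n)$ along a subsequence.
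Add all these edges to $Z$.
Then (E1) and (E2) still hold, and the new graph $H$ has girth greater than $b'\log_\mu n$.
Apply Lemma~\ref{lem:frame} with $\nu_K^{b'}>\mu$.
It shows that $\Qn(\mathcal{B})\ge c$ for the set $\mathcal{B}$ of Lemma~\ref{lem:count}.
By \eqref{eq:div}, $D_n=\Omega(n\ln n)$ along the subsequence, contrary to (E3).

Now let $b<1$. We may assume $b'<1$.
Put $\ell:=\lfloor b'\log_\mu n\rfloor$, and let $Y$ be the largest number of edge-disjoint cycles of length $\ell$ in $\bar H$.
Under $\Sn$, the expected number of cycles of length $\ell$ is $(1+o(1))\mu^\ell/(2\ell)$.
Condition on the presence of one of them.
If it shares an edge with another, then two of its vertices are joined by a path of length at most $\ell$ which is otherwise disjoint from it.
The conditional expected number of such paths is $O(\ell^2\mu^\ell/n)=o(1)$.
Thus $\Ex Y\ge n^{b'-o(1)}$ under $\Sn$.

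A transposition alters at most two edges of $\bar H$, and a cycle is certified by $2\ell$ entries, so that \eqref{eq:mcd} applies.
Integrating it gives $\Ex Y\le y_0+O(\sqrt{\ell y_0}+\ell)$, whence $y_0\ge n^{b'-o(1)}$.
Applying it again gives
\begin{equation*}
\Sn(Y<y_0/2)\le\exp(-n^{b'-o(1)})\text{.}
\end{equation*}
By \eqref{eq:div} and Markov's inequality, the expurgated ensemble has $Y\ge y_0/2$ and $|Z|\le y_0/4$ with probability tending to one.
At least $y_0/4$ of the disjoint cycles then lie in $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
No bit of a completely erased cycle of $H$ is ever recovered.
Lemma~\ref{lem:cycles} therefore gives, uniformly in $t$,
\begin{equation}
\Pb(n,\epsilon,t)=\Omega\left(n^{b-1}\epsilon^{b'\log_\mu n}\right)=\Omega\left(n^{b-1-b'\kappa}\right)\text{.}\label{eq:floor}
\end{equation}
Let $b'\downarrow b$ here, and let $\theta\uparrow\epsilon\mu$ in Lemma~\ref{lem:paths}.
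\end{proof}

The floor is not a defect of BP, since the cycles of $H$ are codewords.
Consider any binary memoryless symmetric channel with Bhattacharyya parameter $B\in(0,1)$, and a uniformly chosen transmitted word.
Revealing this word up to addition of a codeword of weight at most $\ell$ leaves a repetition code, whose error probability is at least $B^{\ell+o(\ell)}$ by Chernoff's theorem.
Hence, for every decoder, Lemma~\ref{lem:cycles} bounds the bit error probability from below by $n^{b-1-b\ln(1/B)/\ln\mu-o(1)}$.

\section{Upper bound for weighted expurgation}\label{sec:upper}
Give weight $w_2:=1$ to variable nodes of degree two, and weight $w_i:=W\ge1$ to those of degree $i\ge3$.
The weight $w(J)$ of a subgraph $J$ is the total weight of its variable nodes.
The \textit{$(s,W)$-rule} draws $G$ from $\Sn$ and fixes one randomly chosen bit in every cycle of $G$ of weight at most $s$.
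The rule of~\cite{MTKS} is the case $W=\infty$.

Given $x>\mu$, take $W$ so large that
\begin{equation*}
\xi:=\mu/x+\lambda'(1)\rho'(1)x^{-W}\le1\text{.}
\end{equation*}
For $\ell=O(\ln n)$, the sum of $x^{-w(J)}$ over cycles $J$ with $\ell$ variable nodes has expectation at most $(1+o(1))\xi^\ell/(2\ell)$.
Hence, for $s=O(\ln n)$ and large $n$,
\begin{equation}
\Ex|Z|\le s\,x^s\text{.}\label{eq:cost}
\end{equation}

To bound the error probability, we first run a constant number $t_0$ of iterations ignoring $Z$.
Let $R$ be the subgraph formed by the bits still erased and all their edges.
Let $\mathcal{J}_c$ be the set of connected subgraphs of $R$ with $c$ independent cycles and at most three leaves, and let $|J|$ denote the number of nodes of $J$.
As in~\cite[Lemma~1]{MTKS}, each cycle costs a factor $1/n$.
In $R$ this estimate can be summed over all sizes.

\begin{lemma}\label{lem:res}
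Let $1<z<1/(\epsilon\mu)$ and $W<\infty$.
There are $t_0$ and an event $\mathcal{E}$ of probability $1-n^{-\omega(1)}$ such that, for $c=0,1,2$,
\begin{equation*}
\Ex\biggl[1_{\mathcal{E}}\sum_{J\in\mathcal{J}_c}|J|\,z^{w(J)}\biggr]\le n^{1-c}(\ln n)^{O(1)}\text{.}
\end{equation*}
\end{lemma}
\begin{proof}
Peeling can be carried out while exposing only the edges of bits that are received or recovered.
Given the sockets of $R$, its edges therefore form a uniform matching.
Let $E_R$ be the number of edges of $R$.
Let $aE_R$ be the number of ordered pairs of distinct sockets of $R$ at a common check node.
Let $hE_R$ be the corresponding number for variable nodes, a pair at a node of degree $i$ being counted $z^{w_i}$ times.

Let $y>0$ be the erasure probability of check-to-variable messages at iteration $t_0$ in density evolution.
In the limit $n\to\infty$, a bit of degree $i$ is in $R$ with probability $\epsilon y^i$.
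Two neighbors of a check node are both in $R$ exactly when both send erasures to it at iteration $t_0+1$, which has limiting probability $(\epsilon\lambda(y))^2$.
Thus $E_R/E\to\epsilon y\lambda(y)$, $a\to\epsilon\rho'(1)\lambda(y)/y$, and
\begin{equation*}
ah\to\epsilon\rho'(1)\sum_i(i-1)\lambda_iy^{i-2}z^{w_i}\text{.}
\end{equation*}
As $t_0\to\infty$ we have $y\to0$, and the right-hand side tends to $\epsilon\mu z<1$.
Fix $t_0$ so that it is less than one.
The counts involved are sums of bounded functions of neighborhoods of fixed depth.
By the concentration argument of~\cite{RU01}, $E_R=\Theta(n)$ and $ah\le1$ with probability $1-e^{-\Omega(n)}$.
Condition on sockets with these properties.

A graph $J\in\mathcal{J}_c$ has $O(1)$ nodes whose degree in $J$ is not two.
Hence the graphs with $|J|\le\ln^3n$ fall into $(\ln n)^{O(1)}$ isomorphism types.
Fix a type, and choose its nodes and sockets in $R$.
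The weighted number of choices is at most $aE_R$ for a check node of degree two in $J$, at most $hE_R$ for a variable node of degree two in $J$, and $O(n)$ for any other node.
The numbers of nodes of the first two kinds differ by $O(1)$, and $a$ and $h$ are bounded.
The total is therefore $O(E_R^{|J|})$.
The $|J|+c-1$ required edges are present with probability $(1+o(1))E_R^{1-c-|J|}$.
This proves the bound for the sum restricted to $|J|\le\ln^3n$.

In particular, $R$ contains a path with $\lceil\ln^2n\rceil$ variable nodes with probability $n^{-\omega(1)}$.
If there is no such path, every $J\in\mathcal{J}_c$ has $|J|=O(\ln^2n)$.
Let $\mathcal{E}$ be the event that the sockets have the above properties and that there is no such path.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $t\ge t_0$ and $t':=t-t_0$.
By monotonicity of peeling, a bit $v\in S_t$ survives $t'$ rounds started from $R\setminus Z$.
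Let $A$ be its component in $R\setminus Z$.
If $A$ is a tree, then $v$ lies on a path with $2t'+1$ variable nodes, by Lemma~\ref{lem:walk}.
Otherwise $v$ is joined by a path to a cycle which avoids $Z$, and this cycle has weight greater than $s$.
Lemma~\ref{lem:res} with $c=0,1$ gives
\begin{equation}
\Pb(n,\epsilon,t)\le(\ln n)^{O(1)}\left(z^{-2t}+\frac{z^{-s}}n\right)+n^{-\omega(1)}\text{.}\label{eq:upper}
\end{equation}
This also holds trivially for $t<t_0$.

Take $s:=\lfloor(1-\delta)b\ln n/\ln x\rfloor$ with $\delta\in(0,1)$.
By \eqref{eq:cost}, the rule satisfies (E1) and has order $b$.
As $\delta\downarrow0$, $x\downarrow\mu$ and $z\uparrow1/(\epsilon\mu)$, the exponents of the two terms in \eqref{eq:upper} tend to $2\tau\ln\frac1{\epsilon\mu}$ and $1+b(\kappa-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rule}]
Use the $(s,\infty)$-rule with the same $s$, for which \eqref{eq:cost} remains valid, and apply Lemma~\ref{lem:res} with unit weights.
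If $A$ is a tree, or has a single cycle whose variable nodes all have degree two in $G$, the contribution is bounded as in \eqref{eq:upper}.
If $A$ has at least two independent cycles, then $v$ lies in a member of $\mathcal{J}_2$.
The contribution is then at most $n^{-2}(\ln n)^{O(1)}$.

In the remaining case, the only cycle of $A$ contains a variable node $u$ of degree at least three.
A third edge of $u$ leads to a tree.
Let $d$ be the largest number of variable nodes on a path in this tree starting at its root.
Peeling recovers the tree within $d$ rounds and $u$ within $d+1$ rounds, after which a forest is left.
If $t'>d+1$, then $v$ lies on a path of this forest with $2(t'-d-1)+1$ variable nodes.
Take the cycle, the longest path into the tree, and either the latter path or, if $t'\le d+1$, the node $v$ alone.
Connecting them in $A$ gives a member of $\mathcal{J}_1$ which contains $v$ and has at least $t'$ variable nodes.
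Up to logarithmic factors, the contribution is at most $z^{-t}/n\le z^{-2t}+n^{-2}$.
This proves the first claim.

If $\lambda_3>0$, the expected number of pairs of degree-three variable nodes joined to the same three check nodes is $\Theta(1/n)$.
Such a pair is a codeword and is erased with probability $\epsilon^2$.
The rule fixes only bits of degree two, so that $\Pb(n,\epsilon,t)=\Omega(n^{-2})$.
\end{proof}

\section{Numerical values and an algebraic example}\label{sec:ex}
The ensemble evaluated in~\cite{MTKS} has $\lambda'(0)=0.5$ and $\rho'(1)=2.508$, so that $\mu=1.254$.
Its threshold is about $0.8$.
At $\epsilon=0.75$, $0.7$ and $0.5$, the limit $\kappa$ is about $1.27$, $1.58$ and $3.06$.
The smallest $\tau$ with $e^*=\kappa$ at $b=1$ is about $10.4$, $6.0$ and $3.3$, respectively.
For $b=1$ and $\tau=\infty$, expurgation of single-cycle codewords has the optimal exponent when $\epsilon\ge\mu^{-2}\approx0.636$.
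Below this value, weighted expurgation is better by a power of $n$.

Every distribution on Tanner graphs has $D_n\le\ln E!=O(n\ln n)$.
The next theorem therefore shows that $o(n\ln n)$ in (E3) cannot be replaced by $O(n\ln n)$.
It applies, for instance, to $\lambda(x)=0.7x+0.3x^2$ and $\rho(x)=x^5$.

\begin{theorem}\label{thm:lps}
Let $q\equiv1\pmod4$ be prime, $\rho(x)=x^q$ and $\lambda_2>q^{-1/4}$.
There is an ensemble satisfying (E1) and (E2) such that, for every sufficiently small $\epsilon>0$, there is $\eta>0$ with $\Pb(n,\epsilon,n)=O(n^{-\kappa-\eta})$.
\end{theorem}
\begin{proof}
There are $(q+1)$-regular graphs of arbitrarily large order $m$ and girth at least $\frac43\log_qm-O(1)$~\cite{LPS}.
Taking a fixed number of disjoint copies makes all required node counts integral.
Use the vertices as check nodes, and a uniformly chosen set of $\lambda_2E/2$ edges as the degree-two variable nodes.
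Match the remaining check sockets uniformly to the other variable nodes.
In a neighborhood of fixed depth, the edges are asymptotically kept independently with probability $\lambda_2$, so that (E2) holds.

Let $g=\frac43\log_qn-O(1)$ be an integer less than the girth.
Consider a nonempty stopping set of at most $g$ bits.
Its degree-two bits form a forest on the check nodes adjacent to the set.
Let its other bits number $j$ and have $k\ge3j$ sockets in total.
Every leaf of the forest receives one of these sockets, and every tree receives at least two.
Hence $j\ge1$, and the forest has at most $k$ leaves and at most $\lfloor k/2\rfloor$ trees.

Such a forest can be grown from its roots by adding at most $k$ paths.
There are thus at most $m^{\lfloor k/2\rfloor}q^gg^{O(k)}$ choices for it, and at most $n^j$ choices for the other bits.
Their sockets are all matched into the forest with probability at most $(O(g)/n)^k$.
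Since $j+\lfloor k/2\rfloor-k\le-\max\{1,k/6\}$, the expected number of these stopping sets is at most $q^gn^{-1+o(1)}=n^{1/3+o(1)}$.
Fix one bit in each of them. Then (E1) holds.

A bit which is still erased after $n$ iterations lies in an erased connected stopping set avoiding $Z$, and hence in an erased connected set of $g$ bits.
At most $C^g$ such sets contain a given bit, where $C$ depends only on the degrees.
Therefore $\Pb(n,\epsilon,n)\le(C\epsilon)^g$.
The exponent $\frac43\ln(1/(C\epsilon))/\ln q$ exceeds $\kappa$ for small $\epsilon$, because $\mu=\lambda_2q>q^{3/4}$.
\end{proof}

\section{Conclusion and future works}\label{sec:concl}
For $\mu>1$ and $\epsilon<\eBP$, the optimal decay exponent of the bit error probability under (E1)--(E3) has been found as a function of the amount of expurgation and the number of iterations.
Factors $n^{o(1)}$ are not determined by these arguments.
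It is open whether algebraic codes can pass the limit $\kappa$ for every degree distribution with $\mu>1$, including the one in~\cite{MTKS}.
On other symmetric channels only the lower bound on the floor has been proved, and it remains to be seen whether BP attains it.

\end{document}
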